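\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ph}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Visual tests for paired bounded samples:\\ how many intervals are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several algorithms are scored on the same tasks, error bars hide the correlation that makes paired comparisons powerful. For i.i.d.\ tasks and scores in $[0,1]$, we replace each error bar by a band of $d$ stacked intervals, computed from the scores of one algorithm and a shared random seed. Two means are declared different when their bands do not meet. For any dependence between the algorithms and any sample size, we bound the error by an explicit Gaussian integral, which is sharp up to $2^{-d-1}$. As the level $\alpha$ tends to $0$, with $d=\log^{\kappa}(1/\alpha)$ and $\kappa>1$, the test needs at most $\kappa/(\kappa-1)+o(1)$ times as many tasks as the best distribution-free paired test, at every joint law. In the worst case, this factor is optimal among all displays that are computed algorithm by algorithm, are shift-equivariant, and are stable under a change of one score. The lower bound rests on a sharp small ball inequality for Gaussian vectors with arbitrary covariance. We also give a sequential version of the test.
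\end{abstract}

\noindent\textbf{Keywords:} visual tests, paired comparisons, Bayesian bootstrap, Gaussian small ball probabilities

\section{Introduction}

A plot with one confidence interval per algorithm invites the reader to compare two algorithms by checking whether their intervals overlap. \citet{mathieu} studies this rule as a nonparametric test for independent bounded samples and applies it to learning algorithms. In a benchmark, however, all the algorithms are usually run on the same tasks. A hard task is hard for all of them, so a difference of means can be known far more precisely than either mean. It is natural to ask whether a plot with one object per algorithm can have the power of the paired test, and how complicated these objects must be.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with an arbitrary law $P$ on $[0,1]^2$, and set
\begin{equation}\label{eq:I}
D_t=X_t-Y_t,\qquad I(P)=\max_{0\le\lambda\le1}\E_P[\log(1+\lambda D_1)],\qquad L=\log(1/\alpha).
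\end{equation}
The quantity $I(P)$ is the dual form of the minimal Kullback--Leibler divergence of \citet{honda}. As $\alpha\to0$, a test of $\E[X]\le\E[Y]$ that has level $\alpha$ for all joint laws needs $(1-o(1))L/I(P)$ tasks to reach power $9/10$ at $P$. With four algorithms, ordinary error bars miss this benchmark by an unbounded factor, however they are computed (Section~\ref{sec:elementary}).

\textbf{Our main contribution} is a visual test that reaches the benchmark to first order, together with the \textbf{sharp trade-off between the size of the picture and the efficiency of the test}. Each algorithm is drawn as a band of $d$ stacked intervals. A band depends only on the scores of its own algorithm and on a shared seed, and no correlation is estimated. Nevertheless, when $d=L^{\kappa+o(1)}$ with $\kappa>1$, the overlap of bands has asymptotic efficiency at least
\begin{equation}\label{eq:law}
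1-\frac{\log\log(1/\alpha)}{\log d}\ \longrightarrow\ 1-\frac1\kappa
\end{equation}
at every joint law. Conversely, consider any display with $d$ intervals per algorithm that is computed algorithm by algorithm, is shift-equivariant, and is stable under a change of one score. We call such displays regular (Definition~\ref{def:regular}). We prove that their worst-case efficiency is asymptotically at most \eqref{eq:law}. Table~\ref{tab} summarizes the results, and Theorem~\ref{th:main} is the main statement.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Procedure & Tasks needed for power $9/10$, as $\alpha\to0$ & Result\\
\midrule
Any test & at least $L/I(P)$, for every $P$ & Proposition~\ref{prop:any}\\
Any error bars, four algorithms & no bound of the form $C(\alpha)/I(P)$ & Proposition~\ref{prop:bars}\\
Our bands, $d=L^\kappa$, $\kappa>1$ & at most $\frac{\kappa}{\kappa-1}L/I(P)$, for every $P$ & Theorem~\ref{th:II}\\
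Any regular display, $d=L^\kappa$, $\kappa>1$ & at least $\frac{\kappa}{\kappa-1}L/I(P)$, in the worst case & Theorem~\ref{th:main}\\
\bottomrule
\end{tabular}
\caption{Sample sizes at level $\alpha$, up to factors $1+o(1)$.}\label{tab}
\end{table}

Two inequalities drive the proofs. The first compares the tails of Dirichlet averages at different concentration parameters and calibrates the bands in finite samples (Lemma~\ref{lem:row}). The second says that, to first order, independent coordinates make the lower tail of a Gaussian maximum as thin as it can be (Theorem~\ref{th:gauss}).

\paragraph{Related works on visual tests}
Intervals designed to be compared by overlap were studied for independent Gaussian means by \citet{hochberg} and \citet{goldstein}, and for independent bounded samples by \citet{mathieu}. The comparison circles of \citet{sall} use a second dimension to display tests between independent Gaussian means. For correlated estimates, the within-subject intervals of \citet{loftus} and the quasi-variances of \citet{firth} are exact only under restrictions on the covariance. \citet{franz} recommend plotting the pairwise differences as well, which takes one object per pair. Showing correlation through joint random draws is the idea of hypothetical outcome plots \citep{hullman}. We know of no earlier overlap test that attains the paired benchmark under arbitrary dependence, and of no earlier lower bound on the size of such a display.

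\paragraph{Related works on Dirichlet weights}
Our weights are a more dispersed version of the Bayesian bootstrap \citep{rubin}, with the extra coordinate used by \citet{gaffke}. We rely on the validity of Gaffke's test, proved by \citet{vlassis}. Asking all replicates to agree is familiar from Monte Carlo tests \citep{dwass} and from the HulC \citep{hulc}. With ordinary Dirichlet weights, that rule needs about $1/\alpha$ replicates. \citet{belomestny}, extending \citet{alfers}, used complex analysis to obtain Gaussian bounds for Dirichlet averages, up to a factor $1\pm\varepsilon$ and when two of the parameters are large. We also use a contour integral, but need an inequality with no such factor that holds for small parameters.

\paragraph{Related works on Gaussian maxima}
\citet{paouris} and \citet{lopes} bound the lower tail of a Gaussian maximum from above, and \citet{mourtada} gives a general characterization of small ball probabilities. We need a bound from below with the exact power of $d$, for every covariance, and know of no earlier source for it. Our proof combines a two-stage selection, in the spirit of the multiple peaks argument of \citet{ding}, with an estimate related to the localized widths of \citet{bellec}.

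\section{Construction of the bands and tests of overlap}

\subsection{Construction of the bands using common random weights}

Fix an integer $d\ge1$ and $\beta\in(0,1]$. For each row $1\le k\le d$, draw $G_{k0}\sim\mathrm{Exp}(1)$ and $G_{k1},\dots,G_{kn}\sim\mathrm{Gamma}(\beta,1)$, where $\beta$ is the shape. These variables are independent of each other and of the data, and all the algorithms use the same ones. For a vector of scores $x\in[0,1]^n$, define
\begin{equation}\label{eq:band}
a_k(x)=\frac{\sum_{t=1}^nG_{kt}x_t}{\sum_{t=0}^nG_{kt}},\qquad
b_k(x)=\frac{G_{k0}+\sum_{t=1}^nG_{kt}x_t}{\sum_{t=0}^nG_{kt}}.
\end{equation}
Thus $[a_k(x),b_k(x)]$ is the range of the mean score on a reweighted benchmark with one extra task whose score is unknown. The \emph{band} of $x$ is obtained by drawing this interval at height $k$ and joining consecutive endpoints by segments (Figure~\ref{fig}).

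We write $X\succ Y$ if $a_k(X)>b_k(Y)$ for every $k$. Two bands are disjoint exactly when $X\succ Y$ or $Y\succ X$. Since the weights are shared,
\begin{equation}\label{eq:sep}
X\succ Y\iff \sum_{t=1}^nG_{kt}D_t>G_{k0}\quad\text{for all }1\le k\le d.
\end{equation}
The bands are drawn separately, but their overlap depends only on the paired differences.

\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=1.6,yscale=0.55,font=\small]
\foreach \y in {0,...,4} \draw[gray!40] (0.6,\y)--(4.6,\y);
\fill[blue,opacity=.4] (1,0)--(2.6,1)--(1.6,2)--(3.2,3)--(2,4)--(2.2,4)--(3.4,3)--(1.8,2)--(2.8,1)--(1.2,0)--cycle;
\fill[red,opacity=.4] (1.45,0)--(3.05,1)--(2.05,2)--(3.65,3)--(2.45,4)--(2.65,4)--(3.85,3)--(2.25,2)--(3.25,1)--(1.65,0)--cycle;
\fill[black,opacity=.25] (3.4,0)--(2,1)--(3.8,2)--(2.4,3)--(4,4)--(4.2,4)--(2.6,3)--(4,2)--(2.2,1)--(3.6,0)--cycle;
\node[above] at (2.1,4) {A}; \node[above] at (2.55,4) {B}; \node[above] at (4.1,4) {C};
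\draw[->] (0.6,-0.5)--(4.6,-0.5) node[right] {score};
\end{tikzpicture}
\caption{A schematic display with five rows. B is declared better than A, although their horizontal ranges nearly coincide. C is separated from neither.}\label{fig}
\end{figure}

\begin{remark}[Notations]
We write $\Phi$ for the standard normal distribution function, $\Ph=1-\Phi$, $z_\alpha=\Ph^{-1}(\alpha)$ and $x_+=\max(x,0)$. The letter $Z$ denotes a standard Gaussian variable or vector, and $|\cdot|$ is the Euclidean norm. We often use $\Ph(x)\le e^{-x^2/2}/2$ for $x\ge0$.
\end{remark}

\subsection{Tests of overlap}

Following \citet{mathieu}, we fix $\Delta\in(0,1)$ and choose between
\[
H_1^-:\E[X]<\E[Y]-\Delta,\qquad H_0:\E[X]=\E[Y],\qquad H_1^+:\E[X]>\E[Y]+\Delta .
\]
The parameter $\beta(\alpha,d)$ used below is defined in Section~\ref{sec:calib}.

\paragraph{Fixed-time test}
Draw the bands with $\beta=\beta(\alpha,d)$. Choose $H_1^+$ if $X\succ Y$, choose $H_1^-$ if $Y\succ X$, and choose $H_0$ otherwise.

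\paragraph{Sequential test}
We apply the stopping rule of \citet{mathieu} to all the rows at once, and spread the level over time.

\begin{algo}[Anytime test of overlap, with $\alpha\le1/2$ and $\kappa>1$]\label{algo}
For $n=1,2,\dots$:
\begin{enumerate}
\item Observe $(X_n,Y_n)$. Set $\alpha_n=\alpha/(n(n+1))$ and $d_n=\lceil2\log^\kappa(1/\alpha_n)\rceil$.
\item Draw both bands with $d_n$ rows, $\beta=\beta(\alpha_n,d_n)$ and fresh weights.
\item If $X\succ Y$, return $H_1^+$. If $Y\succ X$, return $H_1^-$.
\item Otherwise, if the two intervals span a length less than $\Delta$ in every row, return $H_0$.
\end{enumerate}
\end{algo}

\section{Probability of intersection in one row and calibration}

\subsection{Probability of intersection in one row}

Fix real numbers $D_1,\dots,D_n\ge-1$ and define
\[
p(\beta)=\P\Big(\sum_{t=1}^nG_{1t}D_t\le G_{10}\Big),\qquad
\ell^*=\max_{0\le\lambda\le1}\sum_{t=1}^n\log(1+\lambda D_t).
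\]
The rows are independent, so given the data the event \eqref{eq:sep} has probability $(1-p(\beta))^d$.

\begin{lemma}[One row]\label{lem:row}
Let $0<\beta\le1$. Then:
\begin{enumerate}
\item[(i)] $\Ph(\sqrt{2\beta\ell^*})\le p(\beta)\le e^{-\beta\ell^*}$.
\item[(ii)] If $z\ge0$ and $p(1)\ge\Ph(z)$, then $p(\beta)\ge\Ph(\sqrt\beta z)$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:proofrow}. A central limit heuristic suggests that going from shape $1$ to shape $\beta$ multiplies the normal score by $\sqrt\beta$. Part (ii) says that this prediction is conservative for every data set with a nonnegative score.

\subsection{Calibration of the weights}\label{sec:calib}

Let
\[
A(\beta,d)=\E\big[\Phi(\sqrt\beta Z_+)^d\big].
\]
This is continuous and increasing in $\beta$, and tends to $2^{-d}$ as $\beta\to0$. For $d>\log_2(1/\alpha)$, let $\beta(\alpha,d)$ be the largest $\beta\in(0,1]$ with $A(\beta,d)\le\alpha$.

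Suppose that $\Phi(h)^d=\alpha/2$ with $h>0$. Then $A(\beta,d)\le\alpha/2+\Ph(h/\sqrt\beta)$, and hence $\beta(\alpha,d)\ge\min(1,h^2/(2L))$. If $\alpha\to0$, $d/L\to\infty$ and $\log d=o(L)$, then $\Ph(h)\sim L/d$, which gives
\begin{equation}\label{eq:beta}
\beta(\alpha,d)\ge\beta_0:=\frac{h^2}{2L}\sim\frac{\log(d/L)}{L},\qquad \beta_0\to0 .
\end{equation}

\section{Bounds on the errors of the band tests}

\subsection{Bound on type I and type III errors}

Both errors consist in declaring $X\succ Y$ when $\E[X]\le\E[Y]$, or the reverse. We use the following theorem of \citet{vlassis}, conjectured by \citet{gaffke} and restated in \citet[Theorem~2.1]{ming}. \emph{Let $E_1,\dots,E_n$ be independent nonnegative variables with means at most $1$, and let $(w_0,\dots,w_n)$ be an independent $\mathrm{Dirichlet}(1,\dots,1)$ vector. Then $\mathsf p=\P(\sum_{t\ge1}w_tE_t\le1\mid E_1,\dots,E_n)$ satisfies $\P(\mathsf p\le u)\le u$ for all $u\in[0,1]$.}

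\begin{theorem}[Type I and type III errors]\label{th:I}
Let $n,d\ge1$, $\beta\in(0,1]$, and let $P$ be any law on $[0,1]^2$.
\begin{enumerate}
\item[(i)] If $\E[X]\le\E[Y]$, then $\P(X\succ Y)\le A(\beta,d)$. For $\beta=1$ the bound $1/(d+1)$ also holds.
\item[(ii)] If $\E[X]=\E[Y]$ and $\mathrm{Var}(D_1)>0$, then
\[
\lim_{n\to\infty}\P(X\succ Y)=\E[\Phi(\sqrt\beta Z)^d]\ge A(\beta,d)-2^{-d-1}.
\]
\item[(iii)] The horizontal range $[\min_ka_k(X),\max_kb_k(X)]$ contains $\E[X]$ with probability at least $1-2A(\beta,d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the $D_t$ be any i.i.d.\ variables with $D_t\ge-1$ and $\E[D_t]\le0$. With $E_t=1+D_t$ we have $\mathsf p=p(1)$, so $Z^*=\Ph^{-1}(p(1))$ is stochastically smaller than $Z$. Lemma~\ref{lem:row}(ii) with $z=Z^*_+$ gives
\begin{equation}\label{eq:valid}
\P\Big(\forall k:\ \sum_{t=1}^nG_{kt}D_t>G_{k0}\Big)=\E[(1-p(\beta))^d]\le\E[\Phi(\sqrt\beta Z^*_+)^d]\le A(\beta,d).
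\end{equation}
For $\beta=1$, the left side is at most $\int_0^1(1-u)^d\dd u=1/(d+1)$. This proves (i).

For (ii), the vectors $(G_{kt}D_t)_{k\le d}$ are i.i.d.\ and centered, with the covariance of $(\beta Z+\sqrt\beta Z_k)_{k\le d}$ multiplied by $\mathrm{Var}(D_1)$. Here the $Z_k$ are further independent standard normals. The central limit theorem gives the limit. The integrands $\Phi(\sqrt\beta Z)^d$ and $\Phi(\sqrt\beta Z_+)^d$ differ only when $Z<0$, and by at most $2^{-d}$.

For (iii), let $\mu=\E[X]$. If $\mu>0$, the event $\min_ka_k(X)>\mu$ is the event in \eqref{eq:valid} for $D_t=X_t/\mu-1$. If $\mu=0$, it has probability zero. The upper end is treated by replacing $X$ with $1-X$.
\end{proof}

By (iii), the same picture also shows a confidence interval for each mean.

\subsection{Bound on type II error}

\begin{theorem}[Fixed-time type II error]\label{th:II}
Suppose that $\E[X]>\E[Y]$. For every $n$ and every $s\in(0,\beta]$,
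\[
\P(X\not\succ Y)\le d^{\,s/\beta}\exp\big(-s(1-\tfrac54s)\,nI(P)\big).
\]
In particular, let $\beta=\beta(\alpha,d)$ with $\alpha\to0$, $d/L\to\infty$ and $\log d=o(L)$. Then
\begin{equation}\label{eq:II}
\P(X\not\succ Y)\le d\exp\Big(-(1-o(1))\frac{\log(d/L)}{L}\,nI(P)\Big),
\end{equation}
where the $o(1)$ depends neither on $n$ nor on $P$.
\end{theorem}

The proof is in Section~\ref{sec:proofII}. The bound depends on the joint law only through $I(P)$, so the test adapts to the unknown variances and correlation.

\subsection{Bounds for the sequential test}

\begin{theorem}[Anytime bounds]\label{th:seq}
Algorithm~\ref{algo} stops at an almost surely finite time $N$. It returns $H_1^+$ with probability at most $\alpha$ if $\E[X]\le\E[Y]$, and symmetrically for $H_1^-$. It returns $H_0$ with probability at most $\alpha$ if $|\E[X]-\E[Y]|\ge\Delta$. For every fixed $P$ with $\E[X]>\E[Y]$,
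\[
\limsup_{\alpha\to0}\frac{\E[N]}{\log(1/\alpha)}\le\frac{\kappa}{\kappa-1}\cdot\frac1{I(P)}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proofseq}.

\section{Lower bounds and the optimal number of intervals}

This section concerns fixed-time tests.

\subsection{Arbitrary tests and ordinary error bars}\label{sec:elementary}

The first bound is a quantitative form of Stein's lemma. It justifies $L/I(P)$ as the benchmark.

\begin{proposition}[Any test]\label{prop:any}
Consider a possibly randomized test that has level $\alpha$ under every law on $[0,1]^2$ with $\E[X]\le\E[Y]$. If it has power at least $9/10$ at a law $P$ with $\E[X]>\E[Y]$, then $nI(P)\ge L-\frac52\sqrt L-\log2$.
\end{proposition}

\begin{proposition}[Any error bars]\label{prop:bars}
Consider a rule that draws one interval for each of four algorithms, using all the data and any randomization. Suppose that, under every joint law and for all $i,j$ such that mean $i$ is at most mean $j$, interval $i$ lies strictly to the right of interval $j$ with probability at most $1/10$.

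Let the scores be $(U,U+c,V,V+c)$, where $U,V$ are independent and uniform on $\{1/4,3/4\}$ and $0<c\le1/4$. If the rule shows each of $2\succ1$ and $4\succ3$ with probability at least $9/10$, then $n\ge1/(100c^2)$.
\end{proposition}

Both are proved in Section~\ref{sec:proofprop}. The two pairs in Proposition~\ref{prop:bars} have $I(P)=\log(1+c)$. At a fixed level our bands therefore need $O(1/c)$ tasks, while error bars need $\Omega(1/c^2)$.

\subsection{Displays with several rows}

A \emph{display with $d$ rows} consists, for each $n$, of a random seed independent of the data and of intervals $[a_k(x),b_k(x)]$, $1\le k\le d$, that are measurable functions of the seed and of $x\in[0,1]^n$. The relation $\succ$ is defined as before.

The display has \emph{level} $\alpha$ if $\P(X\succ Y)\le\alpha$ for all $n$ and all $P$ with $\E[X]\le\E[Y]$. It has \emph{resolution} $R$ if
\[
\P(X\succ Y)\ge9/10\qquad\text{for all $n$ and $P$ with }nI(P)\ge R .
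\]
By Proposition~\ref{prop:any}, the ratio $L/R$ measures the worst-case efficiency.

\begin{definition}[Regular display]\label{def:regular}
A display is regular if it has the following two properties. We allow a preliminary strictly increasing change of the axis of each row, depending on $n$ and the seed only, since this changes no decision.
\begin{itemize}
\item \emph{Equivariance.} If $x$ and $x+c=(x_t+c)_t$ lie in $[0,1]^n$, then $a_k(x+c)=a_k(x)+c$.
\item \emph{Stability.} Let $Y$ be uniform on $\{1/4,3/4\}^n$, and let $Y^{(t)}$ be $Y$ with its $t$-th value switched. Then, for every $k$,
\[
\sup_n\ \frac1n\sum_{t=1}^n\E\big|n\,(a_k(Y^{(t)})-a_k(Y))\big|^3<\infty .
\]
\end{itemize}
\end{definition}

Stability says that one score moves an endpoint by $O(1/n)$ on average. The constant may depend arbitrarily on $\alpha$ and $d$, and the endpoints need not be linear or continuous.

Our bands are regular. Indeed, after rescaling row $k$ we have $a_k(x)=\sum_tw_tx_t$ with $w\sim\mathrm{Dirichlet}(\beta,\dots,\beta)$, and $\E[w_t^3]\le6/(\beta^2n^3)$.

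\begin{remark}[Stability follows from a decaying type II error]
Suppose that an equivariant display has uniformly bounded left endpoints and satisfies $\P(X\not\succ Y)\le C/(nI(P))^4$ for all $n,P$. Then it is stable. To see this, obtain $Y'$ from $Y$ by switching each value with probability $1/n$. For $4\le x\le n/4$, taking $\lambda=1$ shows that the pair $(Y'+x/n,Y)$ has $nI\ge x/2-1$. Equivariance and the exchangeability of $Y,Y'$ then give $\P(n|a_k(Y')-a_k(Y)|\ge x)=O(x^{-4})$. The third moment is therefore bounded, the range $x>n/4$ contributing $O(n^3n^{-4})$. Finally, exactly one value is switched with probability at least $1/e$.
\end{remark}

Let $R^*(\alpha,d)$ be the infimum of the resolutions of regular displays with $d$ rows and level $\alpha$, with $\inf\emptyset=\infty$.

\begin{theorem}[Optimal number of intervals]\label{th:main}
If $\alpha\to0$ and $\log d/\log L\to\kappa\in[0,\infty]$, then
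\[
\frac{L}{R^*(\alpha,d)}\longrightarrow
\begin{cases}0&\text{if }\kappa\le1,\\ 1-1/\kappa&\text{if }1<\kappa\le\infty.\end{cases}
\]
For $\kappa>1$, the limit is attained by the bands \eqref{eq:band} with at most $d$ rows.
\end{theorem}

In other words, a regular display reaches efficiency $\rho\in(0,1)$ with
\[
d=\big(\log(1/\alpha)\big)^{\frac1{1-\rho}+o(1)}
\]
intervals per algorithm, and the exponent cannot be lowered. The proof is in Section~\ref{sec:proofmain}. The obstacle is geometric: the power of an overlap test with few rows cannot rise steeply, because of the following inequality.

\begin{theorem}[Small ball inequality]\label{th:gauss}
Let $\tau\in(0,1)$ and $u>1-\tau^2$. There is $d_0(\tau,u)$ such that, for all $d\ge d_0$ and all centered Gaussian vectors $W\in\R^d$,
\[
\P(\|W\|_\infty\le1)\ge1/3\quad\Longrightarrow\quad\P(\|W\|_\infty\le\tau)\ge\exp(-d^{\,u}).
\]
\end{theorem}

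The proof is in Section~\ref{sec:proofgauss}. The exponent is sharp. If the coordinates are i.i.d.\ and $\P(\|W\|_\infty\le1)=1/3$, their variance is asymptotic to $1/(2\log d)$, and $\P(\|W\|_\infty\le\tau)=\exp(-d^{1-\tau^2+o(1)})$.

\section{Examples of application}

\paragraph{Two classifiers}
With $\beta=1$ and $d=39$, Theorem~\ref{th:I} gives a two-sided test of level $5\%$ at every sample size. Suppose that on $1000$ tasks one classifier solves $700$, and a second solves the same $700$ and $12$ more. The usual normal $95\%$ intervals have half-width about $0.028$ and centers $0.012$ apart, so they overlap widely. Here $p(1)=2^{-12}$, and the bands are disjoint with probability $(1-2^{-12})^{39}>0.99$ over the seed.

\paragraph{A leaderboard}
For $K$ algorithms, draw the bands at level $\alpha/K^2$. By a union bound, with probability at least $1-\alpha$ every separation in the picture is correct, whatever the dependence. As $K^2/\alpha\to\infty$, taking $\lceil\log^2(K^2/\alpha)\rceil$ rows gives each comparison efficiency at least $1/2-o(1)$ relative to the best paired test at that level. The relation $\succ$ is transitive, so the conclusions never form a cycle. If the seed is shared, different teams can compute their bands without exchanging their scores.

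\section{Conclusion}

For bounded paired scores, an overlap test can have the first-order power of the best paired test, although each algorithm is drawn without looking at the others. Ordinary error bars cannot achieve this, and \eqref{eq:law} gives the best worst-case efficiency of a regular display with $d$ intervals.

The results have limits. The test is randomized, and the seed must be chosen independently of the scores. The efficiency statements are asymptotic as $\alpha\to0$ and do not identify the best display at a conventional level. Finally, we do not know whether Theorem~\ref{th:main} holds without the regularity assumption.

\appendix

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{th:II}}\label{sec:proofII}

Given the data, Lemma~\ref{lem:row}(i) and a union bound show that $X\not\succ Y$ has probability at most
\[
\min(1,de^{-\beta\ell^*})\le d^{\,s/\beta}e^{-s\ell^*}.
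\]
If $\lambda$ attains the maximum in \eqref{eq:I}, then $\ell^*\ge\sum_t\log(1+\lambda D_t)$. Taking expectations and using Lemma~\ref{lem:info} gives the first claim. For \eqref{eq:II}, take $s=\beta_0$ from \eqref{eq:beta}. \qed

\subsection{Proof of Theorem~\ref{th:seq}}\label{sec:proofseq}

The bounds for $H_1^\pm$ follow from Theorem~\ref{th:I} and $\sum_n\alpha_n=\alpha$. The two intervals in a row have the same length, so the condition in step 4 is equivalent to
\begin{equation}\label{eq:accept}
\sum_{t=1}^nG_{kt}(\Delta\pm D_t)>(1-\Delta)G_{k0}\qquad\text{for all $k$ and both signs.}
\end{equation}
If $\E[D_1]\ge\Delta$, the variables $(\Delta-D_t)/(1-\Delta)$ are at least $-1$ and have nonpositive mean. By \eqref{eq:valid}, the event \eqref{eq:accept} has probability at most $\alpha_n$, and we sum over $n$. The case $\E[D_1]\le-\Delta$ is symmetric.

Now let $\E[D_1]>0$, $I=I(P)$ and $L_n=\log(1/\alpha_n)\le L+2\log(n+1)$. By \eqref{eq:II},
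\begin{equation}\label{eq:tail}
\P(N>n)\le\exp\Big(\Big[\kappa+o(1)-(\kappa-1-o(1))\frac{nI}{L_n}\Big]\log L_n\Big),
\end{equation}
where the $o(1)$ terms vanish as $L_n\to\infty$. This tends to $0$ as $n\to\infty$, so $N$ is finite. The case $\E[D_1]<0$ is symmetric. If $\E[D_1]=0$, the same bound applied to $(\Delta\pm D_t)/2$ shows that \eqref{eq:accept} has probability tending to $1$, so $N$ is again finite.

For the last claim, fix $\eta>0$ and let $n_0=(1+\eta)\kappa L/((\kappa-1)I)$. As $\alpha\to0$, we have $L_n/n\le(1+o(1))L/n_0$ uniformly over $n\ge n_0$. For these $n$, the bracket in \eqref{eq:tail} is thus at most $-cn/L_n$, with $c=c(\eta,\kappa,I)>0$. Hence
\[
\E[N]\le n_0+1+\sum_{n\ge1}e^{-cn\log L/(2L)}+\sum_{n\ge1}e^{-cn\log L/(4\log(n+1))}=n_0+o(L).
\]
Letting $\eta\to0$ concludes the proof. \qed

\subsection{Proofs of Propositions~\ref{prop:any} and \ref{prop:bars}}\label{sec:proofprop}

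For Proposition~\ref{prop:any}, take $\lambda$ and $V$ as in Lemma~\ref{lem:info}, and let $r=\E[D_1/(1+\lambda D_1)]\ge0$. The measure $Q=e^{-V}P+\lambda r\,\delta_{(0,1)}$ is a probability, and $\E_Q[D_1]=r-\lambda r=0$. So the test has level $\alpha$ under $Q$. For any $x$, its power at $P$ is then at most $e^x\alpha+\P(\sum_tV_t>x)$. With $x=L-\log2$, we get $\P(\sum_tV_t>x)\ge2/5$. The sum has mean $nI(P)$ and variance at most $\frac52nI(P)$, so Chebyshev's inequality gives
\[
L-\log2\le nI(P)+\tfrac52\sqrt{nI(P)}.
\]
This implies the claim when $nI(P)\le L$, and the claim is trivial otherwise.

For Proposition~\ref{prop:bars}, call the four intervals $[a_i,b_i]$. With probability at least $4/5$ we have $a_2>b_1$ and $a_4>b_3$. Adding these shows that $a_2>b_3$ or $a_4>b_1$.

Change the law of $V$ so that $\P(V=3/4)=1/2+2c$. Algorithms $2$ and $3$ then have the same mean. The Kullback--Leibler divergence of the new law from the old is at most the $\chi^2$ divergence, which is $16c^2$ per task. By Pinsker's inequality, $\P(a_2>b_3)\le1/10+c\sqrt{8n}$ under the original law. The same bound holds for $a_4>b_1$. Hence $c\sqrt{8n}\ge3/10$, which gives $n\ge1/(100c^2)$. \qed

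\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

The main step is the following bound. Let $\tau,u,d_0$ be as in Theorem~\ref{th:gauss}. Every regular display with $d\ge d_0$ rows, level $\alpha$ and finite resolution $R$ satisfies
\begin{equation}\label{eq:lower}
z_\alpha\le\tau\sqrt{2R}+\sqrt{2d^{\,u}}.
\end{equation}
To prove it, we keep $\alpha$ and $d$ fixed and let $n\to\infty$ along the subsequence of Lemma~\ref{lem:lin}. We use the notation $Y,Y',s,T,W,\mathcal F$ of that lemma. The variables $U_t=Y'_t-Y_t$ are i.i.d., centered and bounded by $1/2$, with variance $ns^2$. Also $s\to0$ and $ns\to\infty$. Let $P_\theta$ be the law of $(Y_1'+\theta s,Y_1)$. Fix $\theta>\sqrt{2R}$ and $\eta>0$.

\paragraph{Step 1: the power at $\theta$ bounds the increments.}
Take $\lambda=\theta/(ns)\to0$ in \eqref{eq:I}. Expanding the logarithm gives
\[
nI(P_\theta)\ge n\lambda\theta s-\tfrac{1+o(1)}2\,n\lambda^2(ns^2+\theta^2s^2)\longrightarrow\theta^2/2>R .
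\]
So, for large $n$, $Y'+\theta s\succ Y$ with probability at least $9/10$. By equivariance, this event implies $T_k>-\theta$ for all $k$. Since $Y$ and $Y'$ are exchangeable, $T$ is symmetric, and $\P(\|T\|_\infty\le\theta)\ge4/5$.

Let $q=\P(\|W\|_\infty\le\theta+\eta\mid\mathcal F)$. Lemma~\ref{lem:lin} with a smooth cutoff gives $\E[q]\ge4/5-o(1)$. By Markov's inequality, $\P(q<1/3)\le3/10+o(1)$.

\paragraph{Step 2: the intervals are short.}
The pair $(Y+\eta s,Y)$ has $nI=n\log(1+\eta s)\to\infty$. By equivariance, $Y+\eta s\succ Y$ is the event
\[
B=\{b_k(Y)-a_k(Y)<\eta s\text{ for all }k\}\in\mathcal F .
\]
For large $n$ we thus have $\P(B)\ge9/10$ and $\P(B\cap\{q\ge1/3\})\ge1/2$.

\paragraph{Step 3: some power remains at $\tau\theta$.}
On $\{q\ge1/3\}$, apply Theorem~\ref{th:gauss} to $W/(\theta+\eta)$, conditionally on $\mathcal F$. A second use of Lemma~\ref{lem:lin} then gives
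\[
\liminf_n\ \P\big(B\cap\{\|T\|_\infty\le\tau(\theta+\eta)+\eta\}\big)\ge p_0:=\tfrac12\exp(-d^{\,u}).
\]
Put $\theta'=\tau(\theta+\eta)+2\eta$. On this event, for every $k$,
\[
a_k(Y'+\theta's)=a_k(Y)+s(T_k+\theta')\ge a_k(Y)+\eta s>b_k(Y).
\]
The power at $P_{\theta'}$ is therefore at least $p_0-o(1)$.

\paragraph{Step 4: change of measure.}
Let $\lambda'=\theta'/(ns)$, and let $Q$ have density $1-\lambda'U_1$ with respect to $P_{\theta'}$. For large $n$ this is a probability, and $\E_Q[D_1]=\theta's-\lambda'ns^2=0$. Since $\lambda'\to0$ and $n\lambda'^2\E[U_1^2]=\theta'^2$, a Taylor expansion and Lindeberg's theorem show that, under $P_{\theta'}$,
\[
\sum_{t=1}^n\log(1-\lambda'U_t)\ \longrightarrow\ -\theta'Z-\theta'^2/2\qquad\text{in law.}
\]
Among events of given probability under $P_{\theta'}$, the probability under $Q$ is smallest when the event collects the smallest likelihood ratios. The display has level $\alpha$ under $Q$, so passing to the limit gives
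\[
\alpha\ge\E\big[\mathbf 1\{Z>z_{p_0}\}\,e^{-\theta'Z-\theta'^2/2}\big]=\Ph(z_{p_0}+\theta').
\]
Hence $z_\alpha\le\theta'+z_{p_0}\le\theta'+\sqrt{2d^{\,u}}$. Letting $\eta\to0$ and $\theta\to\sqrt{2R}$ proves \eqref{eq:lower}.

\paragraph{Step 5: conclusion.}
Let $1<\kappa<\infty$. Choose $0<u<1/\kappa$ and $\tau\in(\sqrt{1-u},1)$. Then $d^{\,u}=o(L)$ and $z_\alpha\sim\sqrt{2L}$, so \eqref{eq:lower} gives $\limsup L/R^*\le\tau^2$. We can take $\tau^2$ arbitrarily close to $1-1/\kappa$. In the other direction, Theorem~\ref{th:I} and \eqref{eq:II} show that our bands have level $\alpha$ and resolution
\[
(1+o(1))\,L\,\frac{\log(10d)}{\log(d/L)}=(1+o(1))\frac{\kappa}{\kappa-1}L .
\]

Repeating a row changes no decision, so $R^*$ is nonincreasing in $d$. The case $\kappa\le1$ follows by comparison with exponents decreasing to $1$. If $\kappa=\infty$, bands with $\min(d,\lceil e^{\sqrt L}\rceil)$ rows have resolution $(1+o(1))L$. Finally, constant differences make $nI(P)$ take every positive value, so Proposition~\ref{prop:any} gives $R^*\ge(1-o(1))L$. \qed

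\subsection{Proof of Theorem~\ref{th:gauss}}\label{sec:proofgauss}

We use four classical facts about a standard Gaussian vector $Z$.
\begin{itemize}
\item If $f$ is $\sigma$-Lipschitz, each tail of $f(Z)-\E[f(Z)]$ at distance $x$ has probability at most $e^{-x^2/(2\sigma^2)}$ \citep[Theorem~5.6]{blm}.
\item An intersection of centered symmetric slabs has probability at least the product of their probabilities \citep{sidak}.
\item If $C$ is symmetric and convex, then $\P(Z+y\in C)\le\P(Z\in C)$ \citep{anderson}.
\item If $C$ is symmetric, then $\P(Z+y\in C)=e^{-|y|^2/2}\E[\mathbf 1_C(Z)\cosh\ip yZ]\ge e^{-|y|^2/2}\P(Z\in C)$.
\end{itemize}

Choose $\gamma$ with $1-\tau^2<\gamma<\min(u,1)$, and set
\[
m=\lceil d^\gamma\rceil,\qquad c=\sqrt{1-\gamma}<\tau,\qquad\eta=(\tau-c)/5 .
\]
All asymptotic notation refers to $d\to\infty$ and is uniform in $W$. We show that $\P(\|W\|_\infty\le\tau)\ge e^{-O(m\log d)}$. This suffices because $m\log d=o(d^{\,u})$.

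\paragraph{Step 1: reduction to small variances.}
Write $W_k=\ip{w_k}Z$ with $Z\in\R^{d+m}$. Since $\P(|W_k|\le1)\ge1/3$, we have $|w_k|\le3$. Select $m$ of the $w_k$ one after another, each as far as possible from the span of the earlier ones. Let $F$ be their span, let $v_k$ be the projection of $w_k$ on $F^\perp$, and put $\sigma=\max_k|v_k|$.

Each selected coordinate has conditional standard deviation at least $\sigma$ given the earlier ones. Thus $1/3\le(1-2\Ph(1/\sigma))^m$, which forces $\sigma=o(1)$. We assume from now on that $\sigma\le1$.

Let $M(z)=\max_k|\ip{v_k}z|$. Anderson's inequality and then concentration give
\begin{equation}\label{eq:M}
\P(M(Z)\le1)\ge1/3,\qquad\E[M(Z)]\le1+o(1).
\end{equation}
We have $\|W\|_\infty\le M(Z)+3|\Pi_FZ|$, where $\Pi_F$ is the projection on $F$. The two terms are independent, and $\P(|\Pi_FZ|\le\eta)\ge e^{-O(m\log d)}$. It remains to prove that
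\begin{equation}\label{eq:goal}
\P(M(Z)\le c+2\eta)\ge e^{-O(m\log d)}.
\end{equation}

Let $\mathcal E$ be the family of subspaces spanned by at most $m$ of the $v_k$. It has at most $(d+1)^m$ members. For a probability $\pi$ on $\{\pm v_1,\dots,\pm v_d\}$, define
\[
\bar v_\pi=\int v\,\dd\pi(v),\qquad r(\pi)=\min_{E\in\mathcal E}\int\dist(v,E)\,\dd\pi(v).
\]
The next two steps bound $r(\pi)$ from above and from below.

\paragraph{Step 2: if $r(\pi)$ is large, fresh noise raises the maximum.}
Let $\mu_m\sim\sqrt{2\log m}$ be the mean of the maximum of $m$ independent standard normals. We claim that, for all $z$ and $\pi$,
\begin{equation}\label{eq:fresh}
\E[M(z+\sqrt\gamma Z)]\ge\ip{\bar v_\pi}z+\sqrt\gamma\,\mu_m\,r(\pi)-\frac{\mu_m}{\sqrt{m-1}}.
\end{equation}
Draw $V_1,\dots,V_m$ i.i.d.\ from $\pi$, independently of $Z$. The Gram--Schmidt process gives orthonormal vectors $e_1,\dots,e_m$ with
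\[
V_j=\delta_je_j+\sum_{i<j}c_{ji}e_i,\qquad\delta_j=\dist(V_j,\mathrm{span}(V_1,\dots,V_{j-1})).
\]
If $\delta_j=0$, we take $e_j$ orthogonal to all the $v_k$ and to the earlier $e_i$. We have $\E[\delta_j]\ge r(\pi)$ and $\sum_i|c_{ji}|\le\sqrt{m-1}$.

Let $J$ be the index maximizing $g_j=\ip{e_j}Z$. Given the $V_j$, the $g_j$ are i.i.d.\ standard normals. So $J$ is uniform and independent of the $V_j$, and $V_J$ has law $\pi$. Moreover $\sum_jg_j$ is independent of $J$. Given the $V_j$ and $J$, the variable $g_J$ therefore has mean $\mu_m$, and every other $g_i$ has mean $-\mu_m/(m-1)$. It follows that
\[
\E\ip{V_J}Z\ge\mu_mr(\pi)-\mu_m/\sqrt{m-1}.
\]
Since $M(z+\sqrt\gamma Z)\ge\ip{V_J}{z+\sqrt\gamma Z}$, this proves \eqref{eq:fresh}.

\paragraph{Step 3: if $r(\pi)$ and $|\bar v_\pi|$ are small, so is $\ip{\bar v_\pi}Z$.}
Let $h=\sqrt{2\log(d/m)}$ and $\varrho=3\sqrt m+2\sqrt{m\log(d+1)}$. We claim that, with probability $1-o(1)$,
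\begin{equation}\label{eq:local}
\ip{\bar v_\pi}Z\le h\,r(\pi)+\varrho|\bar v_\pi|\qquad\text{for all }\pi .
\end{equation}
For $E\in\mathcal E$, let
\[
C_E=\{y\in E^\perp:\ |\ip{v_k}y|\le h\dist(v_k,E)\text{ for all }k\}.
\]
By \v{S}id\'ak's inequality, $\P(\Pi_{E^\perp}Z\in C_E)\ge(1-m/d)^d\ge e^{-2m}$. Concentration then gives $\E[\dist(\Pi_{E^\perp}Z,C_E)]\le2\sqrt m$, and hence $\E[\dist(Z,C_E)]\le3\sqrt m$. By concentration again, $\P(\dist(Z,C_E)>\varrho)\le(d+1)^{-2m}$.

A union bound shows that, with probability $1-o(1)$, every $C_E$ contains a point $y_E$ within distance $\varrho$ of $Z$. If $E$ attains the minimum in $r(\pi)$, then $\ip{\bar v_\pi}{y_E}\le h\,r(\pi)$. This gives \eqref{eq:local}.

\paragraph{Step 4: a typical point is close to the small ball.}
Let $\Psi(z)=\E[M(cz+\sqrt\gamma Z')]$, where $Z'$ is a copy of $Z$. This function is $\sigma$-Lipschitz, and $\E[\Psi(Z)]=\E[M(Z)]$ because $c^2+\gamma=1$. By \eqref{eq:M} and concentration, with probability at least $1/2$ we have both $\Psi(Z)\le1+o(1)$ and \eqref{eq:local}. On this event, \eqref{eq:fresh} gives, for every $\pi$,
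\[
1+o(1)\ge c\ip{\bar v_\pi}Z+\sqrt\gamma\,\mu_mr(\pi)\ge\Big(c+\frac{\sqrt\gamma\,\mu_m}h\Big)\big(\ip{\bar v_\pi}Z-\varrho|\bar v_\pi|\big).
\]
Now $\mu_m/h\to\sqrt\gamma/c$, so the first factor tends to $c+\gamma/c=1/c$. By the minimax theorem,
\begin{equation}\label{eq:close}
\min_{|y|\le\varrho}M(Z-y)=\max_\pi\big(\ip{\bar v_\pi}Z-\varrho|\bar v_\pi|\big)\le c+o(1).
\end{equation}

\paragraph{Step 5: from distance to probability.}
Write $Z=\sqrt{1-\eta^2}\,Z_1+\eta Z_2$ with $Z_1,Z_2$ independent standard Gaussian vectors. With probability at least $1/2$, \eqref{eq:close} provides $y$ with $|y|\le\varrho$ and $M(Z_1-y)\le c+\eta$. For $y'=\sqrt{1-\eta^2}\,y/\eta$, we then have
\[
M(Z)\le c+\eta+\eta M(Z_2+y').
\]
By \eqref{eq:M} and the fourth fact above, $M(Z_2+y')\le1$ with conditional probability at least $\frac13e^{-\varrho^2/(2\eta^2)}$. Since $\varrho^2=O(m\log d)$, this proves \eqref{eq:goal}. \qed

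\section{Technical tools and proofs of Lemmas}

\subsection{Basic results on $I(P)$}

\begin{lemma}\label{lem:info}
Let $D\in[-1,1]$ have positive mean, let $\lambda$ attain $I=\max_{0\le\lambda\le1}\E[\log(1+\lambda D)]$, and let $V=\log(1+\lambda D)$. Then $r=\E[D/(1+\lambda D)]\ge0$, with $r=0$ if $\lambda<1$. Moreover, for $0\le s\le1$,
\[
\E[e^{-V}]=1-\lambda r,\qquad\E[V^2]\le\tfrac52I,\qquad\E[e^{-sV}]\le\exp\big(-s(1-\tfrac54s)I\big).
\]
\end{lemma}

\begin{proof}
We have $\lambda>0$. The claims on $r$ are the first-order conditions, obtained by monotone convergence when $\lambda=1$. The formula for $\E[e^{-V}]$ is immediate.

Let $\psi(v)=e^{-v}-1+v$, so that $\E[\psi(V)]\le I$. The ratio $\psi(v)/v^2$ is decreasing, equals $1/2$ at $0$, and exceeds $2/5$ at $\log2$. For $v\le\log2$ we deduce that $v^2\le\frac52\psi(v)$ and $\psi(sv)\le\frac54s^2\psi(v)$. Since $V\le\log2$, this bounds $\E[V^2]$ and gives $\E[e^{-sV}]=1-sI+\E[\psi(sV)]\le1-sI+\frac54s^2I$.
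\end{proof}

\subsection{Stable displays have Gaussian increments at some scale}

\begin{lemma}\label{lem:lin}
Consider a stable display with $d$ rows, and write $a=(a_1,\dots,a_d)$. There are a subsequence of sample sizes and numbers $\varepsilon=\varepsilon_n$, with $\varepsilon\to0$ and $n\varepsilon\to\infty$, for which the following holds.

Let $Y$ be uniform on $\{1/4,3/4\}^n$, and obtain $Y'$ by switching each value independently with probability $\varepsilon$. Put $s=\sqrt{\varepsilon/(4n)}$ and $T=(a(Y')-a(Y))/s$, and let $\mathcal F$ be generated by $Y$ and the seed. There is a vector $W$, centered Gaussian given $\mathcal F$, such that for every smooth compactly supported $g$,
\[
\E\big|\E[g(T)\mid\mathcal F]-\E[g(W)\mid\mathcal F]\big|\to0 .
\]
\end{lemma}

\begin{proof}
Expand $a(Y)=\sum_S\hat a(S)\chi_S(Y)$, where $\chi_S(Y)=\prod_{t\in S}(4Y_t-2)$ and the coefficients depend on the seed. Let
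\[
\partial_ta(Y)=a(Y^{(t)})-a(Y)=-2\sum_{S\ni t}\hat a(S)\chi_S(Y).
\]
Stability and H\"older's inequality give
\[
\sum_t\E|\partial_ta(Y)|^3=O(n^{-2}),\qquad4\sum_S|S|\,\E|\hat a(S)|^2=\sum_t\E|\partial_ta(Y)|^2=O(n^{-1}).
\]

We first choose a scale that carries almost no Fourier weight. The measures
\[
\nu_n=n\sum_{S\neq\emptyset}|S|\,\E|\hat a(S)|^2\,\delta_{|S|/n}
\]
on $[0,1]$ have bounded mass, so a subsequence converges weakly to some $\nu$. The function $f(x)=\min(x,1/x)$ is bounded and continuous on $[0,\infty)$, and vanishes at $0$ and at infinity. By dominated convergence, $\int f(mx)\,\dd\nu(x)\to0$ as $m\to\infty$. A diagonal argument gives $m_n\to\infty$ with $m_n/n\to0$ and $\int f(m_nx)\,\dd\nu_n(x)\to0$. We take $\varepsilon=m_n/n$.

Let $B_t$ indicate that value $t$ is switched, so that $\chi_S(Y')=\chi_S(Y)\prod_{t\in S}(1-2B_t)$. Define
\[
V_t=\E[\partial_ta(Y')\mid\mathcal F,B_t=0]=-2\sum_{S\ni t}(1-2\varepsilon)^{|S|-1}\hat a(S)\chi_S(Y).
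\]
For $|S|=j\ge1$, the orthogonal projection of $\prod_{t\in S}(1-2B_t)-1$ on the span of the $B_t-\varepsilon$ is $-2(1-2\varepsilon)^{j-1}\sum_{t\in S}(B_t-\varepsilon)$. For $\varepsilon\le1/2$, the residual has second moment
\[
2\big(1-(1-2\varepsilon)^j\big)-4j\varepsilon(1-\varepsilon)(1-2\varepsilon)^{2j-2}\le\min(2,16j^2\varepsilon^2)\le16j\varepsilon f(j\varepsilon).
\]
By orthogonality of the $\chi_S$,
\[
\E\Big|T-\frac1s\sum_t(B_t-\varepsilon)V_t\Big|^2\le\frac{16\varepsilon}{ns^2}\int f(m_nx)\,\dd\nu_n(x)\to0 .
\]

Given $\mathcal F$, the terms $(B_t-\varepsilon)V_t/s$ are independent and centered. Let $W$ be conditionally centered Gaussian with the covariance of their sum. Replace the terms one at a time by Gaussian ones, as in Lindeberg's method. This changes the conditional mean of $g$ by at most $C_g\,\varepsilon s^{-3}\sum_t|V_t|^3$. Jensen's inequality gives $\E|V_t|^3\le\E|\partial_ta(Y)|^3$. The expected error is therefore $O(\varepsilon s^{-3}n^{-2})=O((n\varepsilon)^{-1/2})$, which tends to $0$.
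\end{proof}

\subsection{Proof of Lemma~\ref{lem:row}}\label{sec:proofrow}

Let $S=\sum_{t\ge1}G_{1t}D_t$, so that $p(\beta)=\E[e^{-S_+}]$. For $\lambda\in[0,1]$ we have $S_+\ge\lambda S$. At the maximizing $\lambda$, this gives $p(\beta)\le\prod_t(1+\lambda D_t)^{-\beta}=e^{-\beta\ell^*}$.

Both lower bounds follow from the next claim. The cases $\ell^*=0$ and $z=0$ are obtained by letting $c\to0$.

\medskip\noindent\textbf{Claim.} \emph{Let $c>0$. If $c\ge\ell^*$ or $p(1)\ge\Ph(\sqrt{2c})$, then $p(\beta)\ge\Ph(\sqrt{2\beta c})$ for all $\beta\in(0,1]$.}

\paragraph{Step 1: reduction.}
We allow weights $q_t>0$. That is, $G_{1t}$ has shape $\beta q_t$, and $\ell^*$ is the maximum on $[0,1]$ of
\[
\ell(z)=\sum_tq_t\log(1+zD_t).
\]
It suffices to prove the claim when $\sum_tq_tD_t>0$ and some $D_t$ equals $-1$.

Indeed, if only the first condition holds, add the value $-1$ with a small weight. This increases $p(1)$ and decreases $\ell^*$, so it preserves the hypothesis, and we let the weight tend to $0$. If instead $\sum_tq_tD_t\le0$, increase $D_1$ until the sum equals $c$. This decreases $p(\beta)$, and the new data satisfy $\ell^*\le c$ because $\log(1+x)\le x$.

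After this reduction, the $D_t$ take both signs and $\ell$ attains $\ell^*>0$ at a point $\lambda\in(0,1)$.

\paragraph{Step 2: a Laplace representation.}
The two-sided Laplace transform $\int e^{zx}e^{-x_+}\dd x$ equals $1/(z(1-z))$ for $0<\re z<1$. Also $\E[e^{-zS}]=e^{-\beta\ell(z)}$ on the line $\re z=\lambda$. Inversion, Fubini's theorem and conjugate symmetry give
\begin{equation}\label{eq:contour}
p(\beta)=\frac1\pi\im\int_\lambda^{\lambda+i\infty}e^{-\beta\ell(z)}\frac{\dd z}{z(1-z)}.
\end{equation}
With principal logarithms, $\ell$ is analytic in the upper half-plane. For $z=x+iy$ with $y>0$,
\[
\partial_x\im\ell(z)=\im\ell'(z)=-y\sum_t\frac{q_tD_t^2}{|1+zD_t|^2}<0 .
\]
As $x$ runs through $\R$, $\im\ell(x+iy)$ decreases from $\pi\sum_{D_t>0}q_t$ to $-\pi\sum_{D_t<0}q_t$. It therefore has a unique zero $z(y)=x(y)+iy$, which is smooth in $y$.

For $x\in(0,1)$ we have $\im\ell(x+iy)=y\ell'(x)+o(y)$, so $z(y)\to\lambda$ as $y\to0$. The function $v=\ell(z(y))$ is real and has nonzero derivative, because $\ell'(z(y))\ne0$ and $\im z'(y)=1$. It tends to $+\infty$ with $y$. Hence $v$ increases from $\ell^*$ to $\infty$, and we use it to parametrize the curve.

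The integrand in \eqref{eq:contour} is $O(|z|^{-2})$ at infinity, so we may move the contour to this curve. Along the curve, let $\varphi(v)\in(0,\pi)$ be the argument of $z/(1-z)$. It tends to $0$ as $v\downarrow\ell^*$, and we set $\varphi=0$ on $[0,\ell^*]$. Since $\dd z/(z(1-z))=\dd\log(z/(1-z))$, integration by parts yields
\begin{equation}\label{eq:laplace}
p(\beta)=\frac1\pi\int_{\ell^*}^\infty e^{-\beta v}\,\dd\varphi(v)=\frac\beta\pi\int_0^\infty\varphi(v)e^{-\beta v}\,\dd v .
\end{equation}
The formula of \citet{craig}, $\Ph(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\cos^2\phi)}\dd\phi$ for $x\ge0$, gives in the same way
\begin{equation}\label{eq:craig}
\Ph(\sqrt{2\beta c})=\frac\beta\pi\int_0^\infty\varphi_c(v)e^{-\beta v}\,\dd v,\qquad\varphi_c(v)=\arccos\sqrt{\min(1,c/v)} .
\end{equation}

\paragraph{Step 3: a differential inequality.}
We show that, wherever $0<\varphi(v)<\pi/2$,
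\begin{equation}\label{eq:diff}
v\,\varphi'(v)\ge\frac1{2\tan\varphi(v)}.
\end{equation}
At such a point, write $\zeta=(1-z)/z=\zeta_1-i\zeta_2$. Then $\zeta_1,\zeta_2>0$ and $\tan\varphi=\zeta_2/\zeta_1$. We have $\log(1+zD)=\int_1^{1+D}\dd x/(x+\zeta)$. Define a signed measure $\nu$ on $[0,\infty)$ by
\[
\int f\,\dd\nu=\sum_tq_t\int_1^{1+D_t}\frac{f(x)}{|x+\zeta|^2}\,\dd x,
\]
so that $\ell(z)=\int(x+\bar\zeta)\,\dd\nu(x)$. The measure $\nu$ is negative on $[0,1]$ and positive on $[1,\infty)$. Its total mass is zero because $\im\ell(z)=0$. Consequently $H(x)=\nu((x,\infty))$ is nonnegative, and $\int f\,\dd\nu=\int_0^\infty f'H\,\dd x$ for smooth $f$.

Let $\xi=-\log\zeta=\log(z/(1-z))$. We obtain $v=\int_0^\infty H(x)\,\dd x$ and
\[
\frac{\dd\ell}{\dd\xi}=\zeta\int\frac{x+\bar\zeta}{x+\zeta}\,\dd\nu(x)=\int_0^\infty\omega_xH(x)\,\dd x,\qquad\omega_x=\frac{-2i\zeta_2\,\zeta}{(x+\zeta)^2}.
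\]
Thus $v^{-1}\dd\ell/\dd\xi$ is an average of the numbers $\omega_x$, $x\ge0$. Each of them satisfies
\[
\im\frac1{\omega_x}=\frac1{2\zeta_2}\re\frac{(x+\zeta)^2}\zeta=\frac1{2\zeta_2}\Big(\frac{x^2\zeta_1}{|\zeta|^2}+2x+\zeta_1\Big)\ge\frac1{2\tan\varphi}.
\]
So every $\omega_x$ lies in the disc $\{\omega:\ -\im\omega\ge|\omega|^2/(2\tan\varphi)\}$. By convexity their average does too, and it is nonzero because $\ell'(z)\ne0$. Therefore $v\varphi'(v)=\im(v\,\dd\xi/\dd\ell)\ge1/(2\tan\varphi)$, which is \eqref{eq:diff}.

\paragraph{Step 4: a single crossing.}
For $v\ge\ell^*$, let $g(v)=v\,(\cos\varphi(v))_+^2$. By \eqref{eq:diff}, $g'\le0$ wherever $g>0$. Hence $g$ is nonincreasing, and $g(\ell^*)=\ell^*$. For $v>\ell^*$, we have $\varphi(v)<\varphi_c(v)$ exactly when $g(v)>c$.

If $c\ge\ell^*$, then $\varphi\ge\varphi_c$ everywhere, and the claim follows from \eqref{eq:laplace} and \eqref{eq:craig}.

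Now let $c<\ell^*$ and $p(1)\ge\Ph(\sqrt{2c})$. There is $v_0\in[\ell^*,\infty]$ such that $\varphi-\varphi_c$ is nonpositive before $v_0$ and nonnegative after it. This difference is strictly negative on $(c,\ell^*)$, whereas $\int(\varphi-\varphi_c)e^{-v}\dd v\ge0$ by hypothesis. So $v_0$ is finite. For $\beta\le1$, the function $e^{(1-\beta)v}$ is nondecreasing, and hence
\[
\int_0^\infty(\varphi-\varphi_c)\,e^{-\beta v}\,\dd v\ge e^{(1-\beta)v_0}\int_0^\infty(\varphi-\varphi_c)\,e^{-v}\,\dd v\ge0 .
\]
By \eqref{eq:laplace} and \eqref{eq:craig}, this is the claim. \qed

\end{document}
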